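\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\Mp}{\mathcal M^+}
\newcommand{\cP}{\mathcal P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\DIV}{div}
\DeclareMathOperator{\supp}{supp}

\title{Variable Projection with Sign-Changing Teachers:\\
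The Vanishing-Ridge Limit and Its Conservation Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what variable projection training of a wide two-layer network learns when the ridge parameter vanishes and the teacher has output weights of both signs. The training dynamics is known to approach an ultra-fast diffusion that recovers the teacher's feature distribution, but only for teachers of one sign and under an unverified source condition on the trajectory. For ReLU features, positive teachers represent only convex targets. We identify the limit for generic $C^2$ teachers of arbitrary sign and Sobolev-type feature kernels, with no assumption on the trajectory. We also prove that the source condition fails after an explicit time whenever such a teacher changes sign. The limit is the unique solution of a degenerate ultra-fast diffusion, and it conserves the fraction of neurons in every nodal domain of the teacher. It therefore converges to a feature distribution that is in general not the teacher's, with an optimality gap that we compute exactly. Finally, we show that a Fisher-Rao type reweighting of the neurons, of any strength $\alpha>0$, restores global convergence at the rate $e^{-\alpha t}$. The main tool is an $L^1$ estimate for kernel ridge regression that is uniform in the ridge parameter and in the design measure.
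\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

An infinitely wide two-layer network is a function $\int u(\omega)\phi_\omega\dd\mu(\omega)$, where $\phi_\omega$ is a feature, $\mu$ is the distribution of the inner weights, and $u$ is the outer layer. Given a target $Y$ and an input law $P$, \emph{variable projection} \citep{GP73} eliminates $u$ by ridge regression,
\begin{equation}\label{eq:E}
E_\lambda(\mu)=\min_{u\in L^2(\mu)}\Big\{\frac1\lambda\Big\|\int u(\omega)\phi_\omega\dd\mu(\omega)-Y\Big\|_{L^2(P)}^2+\int u^2\dd\mu\Big\},
\end{equation}
and trains $\mu$ by the Wasserstein gradient flow of this reduced risk,
\begin{equation}\label{eq:varpro}
\partial_t\mu=-\DIV\big(\mu\nabla h^2\big).
\end{equation}
Here $h=h_\lambda[\mu]$ is the optimal outer layer. This is the two-timescale regime, in which the outer layer is trained infinitely faster than the inner one.

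\paragraph*{Ultra-fast diffusion}
Suppose that $Y=\int\phi_\omega\,\nu(\omega)\dd\omega$ for a teacher $\nu$. As $\lambda\to0$, one formally has $h=\nu/\mu$, and \eqref{eq:varpro} becomes
\begin{equation}\label{eq:ufd}
\partial_t\mu=-2\DIV\Big(|\nu|\,\nabla\frac{|\nu|}{\mu}\Big).
\end{equation}
This connection is due to \citet{BPV25}. If $|\nu|$ is bounded away from zero, solutions of \eqref{eq:ufd} converge exponentially to the teacher's feature distribution $\bar\mu=|\nu|/\|\nu\|_{L^1}$ \citep{IPS19}. One thus obtains a global description of feature learning without injected noise.

Two questions remain open. First, \citet{BPV25} justify the passage from \eqref{eq:varpro} to \eqref{eq:ufd} under a \emph{source condition}: the ratio $\nu/\mu^\lambda_t$ is assumed to stay bounded in a reproducing kernel Hilbert space (RKHS), uniformly in $\lambda$. This is a hypothesis on the unknown trajectory. Does the limit hold without it? Second, what is learned when $\nu$ changes sign?

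\paragraph*{Teachers that change sign}
The second question concerns most targets of interest. A continuous teacher that is bounded away from zero has one sign, and a positive combination of ReLU features is a convex function. Positivity is also assumed in the local convergence theorem of \citet{CCCF26} for single-timescale training, whose Remark~1.8 singles out the signed case as a difficulty. For a signed teacher, $\bar\mu$ is still the unique minimizer of the limit energy $\int\nu^2/\mu$, and this energy is convex. One might therefore expect $\bar\mu$ to be learned.

\paragraph*{Results}
We answer both questions for Sobolev-type feature kernels, which include ReLU features with Gaussian inputs of any nondegenerate covariance, and for all $C^2$ teachers with nondegenerate zeros. Let $\Omega_1,\dots,\Omega_J$ be the \emph{nodal domains}, that is, the connected components of $\{\nu\ne0\}$.

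The flows \eqref{eq:varpro} converge to the unique solution of \eqref{eq:ufd} (Theorem~\ref{thm:limit}). No source condition is needed, and for a sign-changing teacher it is in fact false (Proposition~\ref{prop:source}). However, no mass crosses the zero set of $\nu$ in the limit, and we prove
\begin{equation*}
\lim_{t\to\infty}\lim_{\lambda\to0}\mu^\lambda_t=\sum_{j=1}^J\mu_0(\Omega_j)\,\frac{|\nu|\,1_{\Omega_j}}{\int_{\Omega_j}|\nu|}
\end{equation*}
(Theorem~\ref{thm:nodal}). The shape of the teacher is learned within each nodal domain, while the share of neurons in that domain is fixed by the initialization. Letting neurons gain and lose weight, however slowly, removes the obstruction (Theorem~\ref{thm:FR}).

\paragraph*{Method}
The function $h$ is the kernel ridge regression estimate of $\nu/\mu$ under the design $\mu$. As \citet{ZM24} do for regression-driven Fisher-Rao flows, we replace the source condition by dissipation bounds and monotonicity in $\lambda$. Monotonicity controls our energies but not our fluxes, so we also need compactness of $h$. The entropy, used as in \citet{LM01}, bounds $\nabla h$ only in a norm that depends on $\mu$ and $\lambda$, and we have no pointwise lower bound on $\mu$ that is uniform in $\lambda$. The central step (Lemma~\ref{lem:minorant} and Corollary~\ref{cor:L1}) shows that this norm dominates the fixed norm $L^1(|\nu|)$ as soon as the reduced risk is bounded.

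\begin{remark}[Order of limits]
Theorems~\ref{thm:limit} and~\ref{thm:nodal} send $\lambda$ to zero on bounded time intervals. They imply that the time needed to approach the minimum diverges as $\lambda\to0$, unless the initial shares happen to be correct. We do not prove that a trajectory stays trapped forever at a fixed $\lambda$, although Proposition~\ref{prop:local} shows that spurious local minimizers exist there.
\end{remark}

\paragraph*{Organization of the paper}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:W} states the results for the Wasserstein flow, and Section~\ref{sec:FR} the result for the reweighted flow. Section~\ref{sec:analysis} develops the estimates. The longer proofs are collected in Section~\ref{sec:proofs}.

\paragraph*{Notation}
The parameter space $\Omega$ is a compact connected smooth Riemannian manifold of dimension $d\ge1$ without boundary. Integrals with no indicated measure are taken with respect to volume, and absolutely continuous measures are identified with their densities. We write $\Mp$ and $\cP$ for the finite nonnegative measures and the probability measures, and $\wto$ for weak convergence. On $\Mp$ it is metrized by $\|\sigma\|_{\BL}=\sup\{\int\varphi\dd\sigma:\|\varphi\|_{C^1}\le1\}$. The Sobolev spaces are $H^r=H^r(\Omega)$. We abbreviate $\nabla(h^2)$ to $\nabla h^2$ and set $\tau_L(y)=\max\{-L,\min\{y,L\}\}$. Positive constants $c,C$ depend only on $\Omega$, the kernel and the teacher, unless stated otherwise.

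\section{Preliminaries}\label{sec:prelim}

\subsection{Features and teachers}

Let $k(\omega,\omega')=\langle\phi_\omega,\phi_{\omega'}\rangle_{L^2(P)}$, let $\cH$ be its RKHS, and write $\K\sigma=\int k(\cdot,\omega)\dd\sigma(\omega)$. The following three assumptions hold throughout.

\begin{assumption}[Sobolev kernel]\label{ass:K}
For some real $s>d/2+1$, we have $\cH=H^s$ with equivalent norms, so that $\K$ extends to an isomorphism $H^{-s}\to H^s$. Moreover, $\K$ maps $H^{1-s}$ boundedly into $H^{s+1}$, and
\begin{equation}\label{eq:garding}
-\langle\sigma,\Delta\K\sigma\rangle\ge c\|\K\sigma\|_{H^{s+1}}^2-C\|\K\sigma\|_{H^s}^2\qquad\text{for all }\sigma\in H^{1-s}.
\end{equation}
\end{assumption}

By Sobolev embedding, finite measures belong to $H^{1-s}$, and for some $\gamma>0$ we have $H^s\subset C^{1,\gamma}$ and $H^{s+1}\subset C^{2,\gamma}$.

\begin{assumption}[Nondegenerate zeros]\label{ass:nu}
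The teacher satisfies $\nu\in C^2(\Omega)$ and $\nabla\nu\neq0$ on $N=\{\nu=0\}$.
\end{assumption}

By Sard's theorem, such teachers form an open dense subset of $C^2(\Omega)$. The set $N$ is empty or a compact $C^2$ hypersurface, and there are finitely many nodal domains. From now on,
\[
m=|\nu|,\qquad m_j=\int_{\Omega_j}m,\qquad \|\nu\|=\int m .
\]

\begin{assumption}[Initialization]\label{ass:init}
The initial measure $\mu_0\in\cP$ has a density in $L^2(\Omega)$, and $\int\nu^2/\mu_0<\infty$.
\end{assumption}

The uniform distribution is admissible.

\begin{example}[Absolute value and ReLU features]\label{ex:relu}
Let $\Omega=\mathbb S^d/\{\pm1\}$ and $\phi_\omega(x)=|\omega\cdot x|$ for $x\in\R^{d+1}$. Suppose that the image of $|x|^2P(\mathrm dx)$ under $x\mapsto\pm x/|x|$ has a positive Lipschitz density $p$. This holds for every nondegenerate Gaussian. Then $\K=TpT$, where $Tf(\omega)=\int|\omega\cdot\theta|f(\theta)\dd\theta$.

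The operator $T$ is diagonal in the even spherical harmonics. Its eigenvalue in degree $\ell$ is nonzero, with modulus comparable to $(1+\ell)^{-s}$ for $s=(d+3)/2$ \citep[Appendix~D]{Bach17}. Hence $T$ commutes with $\Delta$ and is an isomorphism $H^r\to H^{r+s}$ for all $r$. Since $\|Tf\|_\cH^2=\int f^2/p$, we have $\cH=H^s$. For $\sigma\in H^{1-s}$, put $f=T\sigma\in H^1$. Then $\|\K\sigma\|_{H^{s+1}}\asymp\|f\|_{H^1}$, $\|\K\sigma\|_{H^s}\asymp\|f\|_{L^2}$, and
\[
-\langle\sigma,\Delta\K\sigma\rangle=\int\nabla f\cdot\nabla(pf)\ge c\|f\|_{H^1}^2-C\|f\|_{L^2}^2 .
\]
So Assumption~\ref{ass:K} holds. Every even $1$-homogeneous target that is smooth on the sphere has a smooth teacher $\nu=T^{-1}Y$.

If $P$ is symmetric, the identity $\mathrm{ReLU}(y)=(|y|+y)/2$ shows that the ReLU kernel acts on even measures as $\K/4$. Our results therefore cover ReLU networks on $\mathbb S^d$ with an even teacher and an even initialization.
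\end{example}

\subsection{The reduced risk and its gradient flows}

For $\lambda>0$ and $\mu\in\Mp$, equip $\cH$ with the norm
\[
\|f\|_{\mu,\lambda}^2=\int f^2\dd\mu+\lambda\|f\|_\cH^2 .
\]
Up to a factor, this is the regularized Fisher-Rao dissipation potential of \citet{ZM24}. By the Riesz theorem there is a unique $h=h_\lambda[\mu]\in\cH$ with
\begin{equation}\label{eq:EL}
\int hf\dd\mu+\lambda\langle h,f\rangle_\cH=\int\nu f\quad\text{for all }f\in\cH,
\qquad\text{equivalently}\qquad \lambda h=\K(\nu-h\mu).
\end{equation}
The squared error in \eqref{eq:E} equals $\|\K(u\mu-\nu)\|_\cH^2$. So \eqref{eq:EL} says that $u=h$ satisfies the optimality condition in \eqref{eq:E}. The squared error of this network is $\lambda^2\|h\|_\cH^2$, and
\begin{equation}\label{eq:dual}
E_\lambda(\mu)=\|h\|_{\mu,\lambda}^2=\int\nu h=\max_{f\in\cH}\Big\{2\int\nu f-\|f\|_{\mu,\lambda}^2\Big\};
\end{equation}
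see also \citet{BPV25}. The limit energy is
\[
E_0(\mu)=\sup_{f\in C^\infty(\Omega)}\Big\{2\int\nu f-\int f^2\dd\mu\Big\}=\int\frac{\nu^2}{\mu^{\mathrm{ac}}},
\]
where $\mu^{\mathrm{ac}}$ is the density of the absolutely continuous part. By Cauchy-Schwarz, its minimum over $\cP$ is $\|\nu\|^2$, attained only at $\bar\mu$. Dropping the term $\lambda\|f\|_\cH^2$ in \eqref{eq:dual}, respectively fixing a smooth $f$ there, gives
\begin{equation}\label{eq:gamma}
E_\lambda\le E_0,\qquad\text{and}\qquad \liminf_n E_{\lambda_n}(\mu_n)\ge E_0(\mu)\quad\text{if }\lambda_n\to0,\ \mu_n\wto\mu .
\end{equation}

We treat \eqref{eq:varpro} as the case $\alpha=0$ of
\begin{equation}\label{eq:flow}
\partial_t\mu=-\DIV(\mu\nabla h^2)+\alpha\,g(h)\,\mu,\qquad h=h_\lambda[\mu],\qquad g(y)=\frac{y^2-1}{y^2+1},
\end{equation}
where $\alpha\ge0$. Set $F_\lambda(\mu)=E_\lambda(\mu)+\mu(\Omega)$ for $\lambda\ge0$, and let $S(\mu)=\int(\mu\log\mu-\mu+1)\ge0$ be the entropy.

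\begin{lemma}[Well-posedness and balance laws]\label{lem:wp}
Let $\lambda>0$ and $\alpha\ge0$. For each initial measure in $\Mp$, equation \eqref{eq:flow} has a unique global weakly continuous solution. It depends continuously on the initial measure, locally uniformly in time, and
\begin{equation}\label{eq:energy}
\ddt F_\lambda(\mu_t)=-\int|\nabla h_t^2|^2\dd\mu_t-\alpha\int\frac{(h_t^2-1)^2}{h_t^2+1}\dd\mu_t .
\end{equation}
If the initial measure has finite entropy, then so does $\mu_t$, and
\begin{equation}\label{eq:entropy}
\ddt S(\mu_t)=-\int\Delta(h_t^2)\dd\mu_t+\alpha\int g(h_t)\log\mu_t\dd\mu_t .
\end{equation}
\end{lemma}

We denote the solution starting at $\mu_0$ by $\mu^\lambda_t$, and put $h^\lambda_t=h_\lambda[\mu^\lambda_t]$. Networks of finite width correspond to atomic solutions. By Lemma~\ref{lem:wp}, our conclusions on feature distributions and energies carry over to networks initialized by independent samples from $\mu_0$, provided that the width tends to infinity first.

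\section{The Wasserstein flow and its vanishing-ridge limit}\label{sec:W}

In this section $\alpha=0$, so $\mu^\lambda_t\in\cP$.

\subsection{Convergence to a degenerate ultra-fast diffusion}

Let $V$ be the space of $f\in H^1_{\mathrm{loc}}(\Omega\setminus N)$ with
\[
|f|_V^2=\int m|\nabla f|^2<\infty .
\]
Its elements may jump across $N$.

\begin{definition}[Solution of the limit equation]\label{def:sol}
A weakly continuous curve $(\mu_t)_{t\ge0}$ of almost everywhere positive probability densities \emph{solves} \eqref{eq:ufd} if $z_t=m/\mu_t$ belongs to $V$ for almost every $t$, if $\int_0^T(|z_t|_V^2+E_0(\mu_t))\dd t<\infty$ for all $T$, and if
\begin{equation}\label{eq:weak}
\int\varphi\,\mu_t-\int\varphi\,\mu_0=2\int_0^t\!\!\int m\,\nabla z_r\cdot\nabla\varphi\dd r
\end{equation}
for all $t\ge0$ and $\varphi\in C_c^\infty(\Omega\setminus N)$.
\end{definition}

No boundary condition is imposed on $N$. We will see that \eqref{eq:weak} then holds for all bounded $\varphi\in V$, and in particular for all $\varphi\in C^\infty(\Omega)$.

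\begin{theorem}[Vanishing-ridge limit]\label{thm:limit}
Equation \eqref{eq:ufd} has exactly one solution $(\mu_t)$ starting at $\mu_0$. For every $T<\infty$, as $\lambda\to0$,
\[
\sup_{t\le T}\|\mu^\lambda_t-\mu_t\|_{\BL}\to0
\qquad\text{and}\qquad
\int_0^T\Big(\int m\Big|h^\lambda_t-\frac{\nu}{\mu_t}\Big|+\lambda\|h^\lambda_t\|_\cH^2\Big)\dd t\to0 .
\]
In particular, $E_\lambda(\mu^\lambda_t)\to E_0(\mu_t)$ in $L^1(0,T)$.
\end{theorem}

Thus both layers converge. When $N=\emptyset$, the theorem removes the source condition from the result of \citet{BPV25}, for the quadratic penalty and the kernels of Assumption~\ref{ass:K}. When $N\ne\emptyset$, that condition cannot hold for all times. To see this, note that if $\nu/\mu\in\cH$, then $h_\lambda[\mu]$ minimizes $\int(f-\nu/\mu)^2\dd\mu+\lambda\|f\|_\cH^2$. Hence $\|h_\lambda[\mu]\|_\cH\le\|\nu/\mu\|_\cH$, and the following result applies.

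\begin{proposition}[Failure of the source condition]\label{prop:source}
Suppose that $N\neq\emptyset$ and that $\mu_0$ is continuous. Let $|N|$ denote the surface measure of $N$. Then
\[
\lim_{\lambda\to0}\ \sup_{t\le T}\|h^\lambda_t\|_\cH=\infty
\qquad\text{for every}\qquad
T>T_*=\frac14\Big(\frac1{|N|}\int_N\frac{\mu_0}{|\nabla\nu|}\Big)^2 .
\]
\end{proposition}

\subsection{Conservation laws and the learned features}

Let $p_j=\mu_0(\Omega_j)>0$ and $q_j=m_j/\|\nu\|$ be the shares of $\Omega_j$ under the initialization and under the teacher. Define
\[
\mu_\infty=\sum_j\frac{p_j}{m_j}\,m\,1_{\Omega_j},\qquad
E_\infty=E_0(\mu_\infty)=\sum_j\frac{m_j^2}{p_j}.
\]

\begin{theorem}[Conservation of nodal masses]\label{thm:nodal}
The solution in Theorem~\ref{thm:limit} satisfies $\mu_t(\Omega_j)=p_j$ for all $j$ and $t$. There is a constant $C_0=C_0(\Omega,\nu,\mu_0)$ such that, for all $t>0$,
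\[
\|\mu_t-\mu_\infty\|_{L^1}^2\le\frac{C_0}t,\qquad
E_\infty\le\liminf_{\lambda\to0}E_\lambda(\mu^\lambda_t)\le\limsup_{\lambda\to0}E_\lambda(\mu^\lambda_t)\le E_\infty+\frac{C_0}t .
\]
\end{theorem}

\begin{corollary}[Exact optimality gap]\label{cor:gap}
The limit flow converges to $\bar\mu$ if and only if $p_j=q_j$ for all $j$. For every $t>0$,
\begin{equation}\label{eq:gap}
\liminf_{\lambda\to0}\Big(E_\lambda(\mu^\lambda_t)-\min_{\cP}E_\lambda\Big)\ \ge\ \|\nu\|^2\sum_j\frac{(q_j-p_j)^2}{p_j},
\end{equation}
and the left side tends to the right side as $t\to\infty$.
\end{corollary}

\begin{proof}
We have $\mu_\infty=\bar\mu$ exactly when $p_j=q_j$ for all $j$. By \eqref{eq:gamma} and compactness of $\cP$, we have $\min_\cP E_\lambda\to\|\nu\|^2$. The right side of \eqref{eq:gap} equals $E_\infty-\|\nu\|^2$.
\end{proof}

From the uniform initialization, the teacher is therefore recovered only if $|\nu|$ has the same average on every nodal domain.

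\begin{example}[Planar inputs]
In Example~\ref{ex:relu}, take $d=1$, a uniform $\mu_0$, and $\nu(\theta)=\frac12+\cos2\theta$ for $\theta\in\R/\pi\mathbb Z$. The teacher gives its positive domain the share $(2\pi+3\sqrt3)/(\pi+6\sqrt3)\approx0.85$. The limit flow keeps exactly $2/3$ of the neurons there.
\end{example}

The obstruction is also present in the landscape at positive $\lambda$. Write $\nu_\pm$ for the positive and negative parts of $\nu$.

\begin{proposition}[Spurious local minimizers]\label{prop:local}
Suppose that $N\ne\emptyset$, and let $p_\pm>0$ with $p_++p_-=1$. For all small $\lambda$, there is a stationary solution $\hat\mu^\lambda\in\cP$ of \eqref{eq:varpro} that is a local minimizer of $E_\lambda$ in the $\infty$-Wasserstein distance and satisfies
\[
\hat\mu^\lambda\wto p_+\frac{\nu_+}{\|\nu_+\|}+p_-\frac{\nu_-}{\|\nu_-\|}\qquad\text{as }\lambda\to0.
\]
If $p_+\neq\|\nu_+\|/\|\nu\|$, then $\hat\mu^\lambda$ is not a global minimizer for small $\lambda$.
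\end{proposition}

When there are two nodal domains, every possible $\mu_\infty$ is such a limit.

\section{Fisher-Rao reweighting and global convergence}\label{sec:FR}

For $\alpha>0$, each neuron in \eqref{eq:flow} carries a weight, which grows when $|h|>1$ and decays when $|h|<1$. The equation is the gradient flow of $F_\lambda$ for the Onsager operator
\[
\xi\mapsto-\DIV(\mu\nabla\xi)+\frac{\alpha\,\mu}{1+h^2}\,\xi .
\]
This is a Wasserstein-Fisher-Rao structure with a saturated growth rate. The limit energy satisfies
\begin{equation}\label{eq:F0}
F_0(\mu)-2\|\nu\|=\int\frac{(\mu^{\mathrm{ac}}-m)^2}{\mu^{\mathrm{ac}}}+\mu^{\mathrm{sing}}(\Omega),
\end{equation}
so its unique minimizer over $\Mp$ is $m=\|\nu\|\bar\mu$.

\begin{theorem}[Global convergence with reweighting]\label{thm:FR}
Let $\alpha>0$. For every $t\ge0$,
\[
\limsup_{\lambda\to0}F_\lambda(\mu^\lambda_t)-2\|\nu\|\le e^{-\alpha t}\int\frac{(\mu_0-m)^2}{\mu_0}.
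\]
Moreover, $\mu^{\lambda_n}_{t_n}\wto m$ whenever $\lambda_n\to0$ and $t_n\to\infty$.
\end{theorem}

The exponent does not depend on the dimension, the kernel or the teacher. Transport is not required to be slow compared with reweighting, and the two limits may be taken in any order.

\section{Analysis}\label{sec:analysis}

Throughout this section $\alpha\ge0$. For $h=h_\lambda[\mu]$, we measure dissipation by
\[
D_\lambda(\mu)=\int|\nabla h|^2\dd\mu+\lambda\|h\|_{H^{s+1}}^2 .
\]
It is finite by \eqref{eq:EL} and Assumption~\ref{ass:K}.

\subsection{An $L^1$ estimate for kernel ridge regression}

If $\operatorname{sign}(\nu)|f|$ were an admissible test function in \eqref{eq:EL}, with norm comparable to that of $f$, we could bound $\int m|f|$ at once. It does not belong to $H^s$ in general. The next lemma provides a substitute.

\begin{lemma}[Sobolev minorant]\label{lem:minorant}
For every $f\in H^s$ there is $\psi\in C^\infty(\Omega)$ with
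\[
|\psi|\le|f|\ \text{ on }\Omega,\qquad\|\psi\|_{H^s}\le C\|f\|_{H^s},\qquad\int m|f|\le C\int\nu\psi .
\]
\end{lemma}

We also need a Hardy inequality. The vector field $G=\nabla\nu/(\nu^2+|\nabla\nu|^2)$ is $C^1$, and $1=\DIV(\nu G)+\nu b$ with the continuous function $b=\nu/(\nu^2+|\nabla\nu|^2)-\DIV G$. Multiplying by $|f|$ and integrating by parts gives
\begin{equation}\label{eq:hardy}
\int|f|\le C\int m\,(|f|+|\nabla f|)\qquad\text{for Lipschitz }f .
\end{equation}

\begin{corollary}[Uniform $L^1$ domination]\label{cor:L1}
Let $\lambda>0$ and $\mu\in\Mp$, and write $h=h_\lambda[\mu]$, $E=E_\lambda(\mu)$, $D=D_\lambda(\mu)$. Then
\begin{equation}\label{eq:dom}
\int m|f|\le C\sqrt E\,\|f\|_{\mu,\lambda}\qquad\text{for all }f\in\cH .
\end{equation}
Consequently,
\begin{equation}\label{eq:W11}
\|\nu h\|_{L^1}\le CE,\qquad\|h\|_{L^1}+\|\nu h\|_{W^{1,1}}\le C\big(E+\sqrt{ED}\big).
\end{equation}
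\end{corollary}

\begin{proof}
The function $\psi$ of Lemma~\ref{lem:minorant} satisfies $\|\psi\|_{\mu,\lambda}\le C\|f\|_{\mu,\lambda}$, whatever $\mu$ and $\lambda$ are. By \eqref{eq:EL} and \eqref{eq:dual}, $\int\nu\psi\le\sqrt E\,\|\psi\|_{\mu,\lambda}$. This proves \eqref{eq:dom}.

The choice $f=h$ gives the first bound in \eqref{eq:W11}. Next, fix finitely many smooth vector fields $X_i$ that span every tangent space. The choices $f=X_i\cdot\nabla h$ give $\int m|\nabla h|\le C\sqrt{ED}$. The second bound now follows from \eqref{eq:hardy} and the product rule.
\end{proof}

Testing \eqref{eq:EL} with $f=\xi\cdot\nabla h$, for a smooth vector field $\xi$, also yields
\begin{equation}\label{eq:flux}
\Big|\int h\,\xi\cdot\nabla h\dd\mu+\int h\DIV(\nu\xi)\Big|
=\lambda\big|\langle h,\xi\cdot\nabla h\rangle_\cH\big|
\le C_\xi\big(\lambda\|h\|_\cH^2\big)^{1/2}D^{1/2}.
\end{equation}
Up to this error, the flux in \eqref{eq:flow} is linear in $h$.

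\subsection{Entropy dissipation}

\begin{proposition}[Bounds uniform in the ridge]\label{prop:apriori}
For each $T$ there is $C_T$, which may depend on $\mu_0$ and $\alpha$ but not on $\lambda$, such that
\[
\sup_{t\le T}\big(F_\lambda(\mu^\lambda_t)+S(\mu^\lambda_t)\big)
+\int_0^T\Big(D_\lambda(\mu^\lambda_t)+\int|\nabla(h^\lambda_t)^2|^2\dd\mu^\lambda_t\Big)\dd t\le C_T .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:energy} and \eqref{eq:gamma}, both $F_\lambda(\mu^\lambda_t)$ and the time integral of $\int|\nabla h^2|^2\dd\mu$ are at most $F_0(\mu_0)<\infty$. Put $\sigma=\nu-h\mu$, so that $\K\sigma=\lambda h$. Using $h\mu=\nu-\sigma$, then \eqref{eq:garding}, and finally \eqref{eq:W11} with Young's inequality, we find
\begin{align*}
-\int\Delta(h^2)\dd\mu
&=-2\int|\nabla h|^2\dd\mu-2\int h\,\Delta\nu+\frac2\lambda\langle\sigma,\Delta\K\sigma\rangle\\
&\le-2cD_\lambda(\mu)+C\|h\|_{L^1}+C\lambda\|h\|_\cH^2\\
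&\le-cD_\lambda(\mu)+CE_\lambda(\mu).
\end{align*}
Since $|g|\le1$ and $\int\mu|\log\mu|\le C(1+S(\mu))$, identity \eqref{eq:entropy} gives
\[
\ddt S+cD_\lambda\le CF_0(\mu_0)+C\alpha(1+S).
\]
We have $S(\mu_0)<\infty$ because $\mu_0\in L^2$, and $S\ge0$. Gr\"onwall's lemma completes the proof.
\end{proof}

\subsection{Compactness of the outer layer}

We first work at a single time.

\begin{lemma}[Compactness at bounded dissipation]\label{lem:static}
Let $\lambda_n\to0$ and $\mu_n\wto\mu$, with $F_{\lambda_n}(\mu_n)+S(\mu_n)+D_{\lambda_n}(\mu_n)$ bounded. Put $h_n=h_{\lambda_n}[\mu_n]$. Then $\mu$ has an almost everywhere positive density, and
\[
\lambda_n\|h_n\|_\cH^2\to0,\qquad \int m\Big|h_n-\frac\nu\mu\Big|\to0,\qquad|h_n|\mu_n\wto m .
\]
Moreover, if $\Lambda=\liminf_n\int|h_n||\nabla h_n|^2\dd\mu_n$ is finite, then $m/\mu\in V$ and $|m/\mu|_V^2\le\Lambda$.
\end{lemma}

The passage to curves is an argument of compactness in measure, as in \citet{RS03}.

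\begin{proposition}[Compactness along the flow]\label{prop:compact}
Every sequence $\lambda_n\to0$ has a subsequence along which $\mu^n_t=\mu^{\lambda_n}_t$ converges in $\|\cdot\|_\BL$, locally uniformly in time, to a curve of densities $\mu_t$ with $F_0(\mu_t)\le F_0(\mu_0)$. Writing $h^n_t=h^{\lambda_n}_t$ and
\[
R_n(t)=\lambda_n\|h^n_t\|_\cH^2+\int m\Big|h^n_t-\frac\nu{\mu_t}\Big|+\Big|\int|h^n_t|\dd\mu^n_t-\|\nu\|\Big|,
\]
we have $\int_0^TR_n\dd t\to0$ and $\int_0^T|m/\mu_t|_V^2\dd t<\infty$ for every $T$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:apriori}, the masses are bounded. Together with \eqref{eq:flow} and Cauchy-Schwarz, the same proposition gives $\|\mu^n_t-\mu^n_r\|_\BL\le C_T'|t-r|^{1/2}$ on $[0,T]$. The Arzel\`a-Ascoli theorem provides the subsequence. The entropy bound shows that each $\mu_t$ is a density, and \eqref{eq:gamma} bounds its energy.

By this energy bound and \eqref{eq:W11}, the functions $R_n$ are uniformly bounded, say by $B$. Let $D_n(t)=D_{\lambda_n}(\mu^n_t)$ and fix $L$. For each $t$, Lemma~\ref{lem:static}, applied to the indices with $D_n(t)\le L$, shows that $R_n(t)1_{\{D_n(t)\le L\}}\to0$. Dominated convergence and Markov's inequality give
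\[
\limsup_n\int_0^TR_n\dd t\le BC_T/L .
\]
Now let $L\to\infty$.

Finally, set $A_n(t)=D_n(t)+\int|\nabla(h^n_t)^2|^2\dd\mu^n_t$. By Fatou's lemma, $\liminf_nA_n$ is integrable on $[0,T]$. For almost every $t$, apply Lemma~\ref{lem:static} along a subsequence that attains this lower limit. Since $|h||\nabla h|^2\le|\nabla h|^2+|\nabla h^2|^2$, we obtain $|m/\mu_t|_V^2\le\liminf_nA_n(t)$.
\end{proof}

\subsection{The nodal set as a barrier}

The weight $m$ vanishes linearly on $N$, which is just fast enough for $N$ to have zero capacity in $V$.

\begin{lemma}[Zero capacity and Poincar\'e inequality]\label{lem:V}
\leavevmode
\begin{enumerate}
\item[(a)] For every bounded $f\in V$, there are uniformly bounded $f_n\in C_c^\infty(\Omega\setminus N)$ with $f_n\to f$ almost everywhere and $|f_n-f|_V\to0$.
\item[(b)] For every $f\in V$, there is a function $\bar f$, constant on each $\Omega_j$, with $\|f-\bar f\|_{L^2}\le C|f|_V$.
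\end{enumerate}
\end{lemma}

By (a) and dominated convergence, \eqref{eq:weak} extends to all bounded $\varphi\in V$. The choice $\varphi=1_{\Omega_j}$ shows that every solution satisfies
\begin{equation}\label{eq:conserve}
\mu_t(\Omega_j)=\mu_0(\Omega_j).
\end{equation}
The next estimate gives both uniqueness and the long-time behavior. It adapts Oleinik's uniqueness argument for the porous medium equation; see \citet[Chapter~5]{Vaz07}.

\begin{lemma}[Stability of the limit equation]\label{lem:stab}
Let $\mu,\mu'$ solve \eqref{eq:ufd}, and suppose that $|\int\varphi\,(\mu_0-\mu'_0)|\le A|\varphi|_V$ for all bounded $\varphi\in V$. Then
\[
\int_0^\infty\!\!\int\frac{m\,(\mu_t-\mu'_t)^2}{\mu_t\,\mu'_t}\dd t\le\frac{A^2}4 .
\]
\end{lemma}

\begin{proof}
By the Riesz theorem, there is a vector field $W_0\in L^2(m)$ of norm at most $A/2$ with $\int\varphi(\mu_0-\mu_0')=2\int mW_0\cdot\nabla\varphi$ for bounded $\varphi\in V$. Put $y_t=m/\mu_t-m/\mu'_t$ and $W_t=W_0+\int_0^t\nabla y_r\dd r$. The curve $W$ is locally absolutely continuous in $L^2(m)$, and \eqref{eq:weak} gives
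\[
\int\varphi\,(\mu_t-\mu'_t)=2\int m\,W_t\cdot\nabla\varphi\qquad\text{for all }t\text{ and all bounded }\varphi\in V .
\]
For almost every $t$, we may take $\varphi=\tau_L(y_t)$ and let $L\to\infty$. The left integrand is nonpositive and monotone in $L$, and the right side converges by dominated convergence. Hence
\[
-\int\frac{m\,(\mu_t-\mu'_t)^2}{\mu_t\mu'_t}=2\int m\,W_t\cdot\nabla y_t=\ddt\|W_t\|_{L^2(m)}^2 .
\]
Integrating in time proves the claim.
\end{proof}

\section{Further proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:wp}]
In this proof, constants may depend on $\lambda$, $\alpha$ and a bound on the masses. By \eqref{eq:dual}, $\lambda\|h\|_\cH^2\le\int\nu h\le C\|h\|_\cH$, so $\|h\|_\cH\le C$. Then \eqref{eq:EL} and Assumption~\ref{ass:K} give $\|h\|_{C^{2,\gamma}}\le C$. For $h'=h_\lambda[\mu']$, subtracting the two versions of \eqref{eq:EL} gives
\[
\|h-h'\|_{\mu,\lambda}^2=\int h'(h-h')\dd(\mu'-\mu),
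\qquad\text{hence}\qquad\|h-h'\|_{C^1}\le C\|\mu-\mu'\|_\BL .
\]
Thus the velocity $\nabla h^2$ and the rate $g(h)$ are bounded in $C^{1,\gamma}$, and they are Lipschitz functions of $\mu$ with values in $C^0$.

Given a weakly continuous curve of measures, let $X_t$ be the flow of its velocity and put $w_t=\exp(\alpha\int_0^tg(h_r(X_r))\dd r)$. The linear equation with these coefficients has the unique solution $(X_t)_\#(w_t\mu_0)$, whose mass is at most $e^{\alpha t}\mu_0(\Omega)$. By the bounds above and Gr\"onwall's lemma, this solution map is a contraction in $\sup_t\|\cdot\|_\BL$ on short time intervals and is Lipschitz in $\mu_0$. The usual iteration \citep{Dob79} gives global existence, uniqueness and continuous dependence.

From the maximum in \eqref{eq:dual},
\[
-\int h^2\dd(\mu'-\mu)\le E_\lambda(\mu')-E_\lambda(\mu)\le-\int(h')^2\dd(\mu'-\mu).
\]
Apply this at two nearby times and use \eqref{eq:flow}. As $t\mapsto h_t$ is continuous in $C^1$, we obtain \eqref{eq:energy}.

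By interpolation, $t\mapsto h_t$ is also continuous in $C^2$, so $X_t$ is a $C^1$ diffeomorphism. If $\mu_0$ is a density, Liouville's formula shows that $\ell_t=\log\mu_t(X_t)$ satisfies $\dot\ell_t=(\alpha g(h_t)-\Delta(h_t^2))(X_t)$, which is bounded. Differentiating $S(\mu_t)=\int w_t(\ell_t-1)\dd\mu_0+\operatorname{vol}(\Omega)$ gives \eqref{eq:entropy}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:minorant}]
We place disjoint bumps under the graph of $|f|$, each at the scale where the size of $f$ balances its local Sobolev seminorm. We may assume $f\not\equiv0$.

\emph{Step 1: localization.} Cover $\Omega$ by the images of the closed unit ball $B_1\subset\R^d$ under finitely many fixed charts defined on $B_3$. One of these images carries a fixed fraction of $\int m|f|$. We work in that chart, where volume is comparable to Lebesgue measure on $B_2$, and construct $\psi$ with support in $B_2$. All balls are closed.

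For a ball $B$, let $[f]_B$ be the homogeneous $H^s$ seminorm. It equals $\|\nabla^sf\|_{L^2(B)}$ for integer $s$, and otherwise
\[
[f]_B^2=\int_B\!\int_B\frac{|\nabla^{\lfloor s\rfloor}f(x)-\nabla^{\lfloor s\rfloor}f(y)|^2}{|x-y|^{d+2(s-\lfloor s\rfloor)}}\dd x\dd y .
\]
For disjoint balls $B^i\subset B_2$, we have $\sum_i[f]_{B^i}^2\le[f]_{B_2}^2\le C\|f\|_{H^s}^2$.

Since $|\nu|+|\nabla\nu|\ge c$ and $\nu\in C^2$, there is $r_0\in(0,1]$ such that
\begin{equation}\label{eq:nondeg}
\max_{B(y,\rho/2)}m\ge c\rho\qquad\text{whenever }B(y,\rho)\subset B_2\text{ and }\rho\le r_0 .
\end{equation}
Indeed, either $m(y)$ is bounded below, or $m$ grows linearly from $y$ in one of the directions $\pm\nabla\nu(y)$.

\emph{Step 2: balanced radii.} Let $x\in B_1$ with $f(x)\ne0$. The functions
\[
M(r)=\max_{B(x,r)}|f|,\qquad e(r)=r^{s-d/2}[f]_{B(x,r)}
\]
are continuous, and $e(r)<M(r)$ for small $r$. Let $r_x$ be the first $r\in(0,r_0]$ with $e(r)=M(r)$, or $r_0$ if there is none. Put $M_x=M(r_x)$. Then
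\begin{equation}\label{eq:balance}
[f]_{B(x,r_x)}^2\le M_x^2\,r_x^{d-2s},\qquad\text{with equality if }r_x<r_0 .
\end{equation}

\emph{Step 3: a good sub-ball.} On the unit ball, the function $f(x+r_x\,\cdot)/M_x$ has maximum modulus $1$, and its seminorm is at most $1$ by \eqref{eq:balance}. It is therefore bounded in $H^s(B_1)$, and hence in $C^1(B_1)$, by a constant depending only on $d$ and $s$. So there are a fixed $\kappa\in(0,1)$ and a ball $B(y,\kappa r_x)\subset B(x,r_x)$ on which $|f|\ge M_x/2$.

Let $y_x$ maximize $m$ over $B(y,\kappa r_x/2)$. By \eqref{eq:nondeg}, $m(y_x)\ge c\kappa r_x$. Since $m$ is Lipschitz, this has two consequences. First, $\max_{B(x,r_x)}m\le m(y_x)+Cr_x\le Cm(y_x)$. Second, $m\ge m(y_x)/2$ on $B(y_x,\kappa'r_x)$ for a fixed $\kappa'\in(0,\kappa/2]$. Thus
\begin{equation}\label{eq:good}
|f|\ge\frac{M_x}2\quad\text{and}\quad m\ge c\max_{B(x,r_x)}m>0\qquad\text{on }B(y_x,\kappa'r_x)\subset B(x,r_x).
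\end{equation}
In particular, $\nu$ has a constant sign $\epsilon_x$ on this sub-ball.

\emph{Step 4: selection.} By the Besicovitch covering theorem, the set $\{x\in B_1:f(x)\ne0\}$ is covered by at most $C(d)$ countable families, each consisting of pairwise disjoint balls $B(x,r_x)$. Hence there are finitely many disjoint balls $B^i=B(x_i,r_i)$ of this form with
\[
\sum_i\int_{B^i}m|f|\ge c\int_\Omega m|f| .
\]
Fix a nonzero smooth function $\vartheta$, with $0\le\vartheta\le1$ and support in the open unit ball. Define
\[
\vartheta_i=\vartheta\Big(\frac{\cdot-y_i}{\kappa'r_i}\Big),\qquad\psi=\frac12\sum_i\epsilon_iM_i\vartheta_i ,
\]
where the index $i$ stands for $x_i$. By \eqref{eq:good}, $|\psi|\le|f|$ and
\[
\int\nu\psi\ge c\sum_iM_i\,r_i^d\max_{B^i}m\ge c\sum_i\int_{B^i}m|f|\ge c\int_\Omega m|f| .
\]

\emph{Step 5: the Sobolev norm.} The $\vartheta_i$ have disjoint supports and $r_i\le1$. So, for $l=0$ and $l=\lceil s\rceil$ and all coefficients $a_i$,
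\[
\Big\|\sum_ia_i\vartheta_i\Big\|_{H^l(\R^d)}^2\le C\sum_i|a_i|^2r_i^{d-2l}.
\]
Interpolation of weighted $\ell^2$ spaces and of Sobolev spaces gives the same bound for $l=s$. Therefore $\|\psi\|_{H^s}^2\le C\sum_iM_i^2r_i^{d-2s}$. By \eqref{eq:balance}, the terms with $r_i<r_0$ sum to at most $\sum_i[f]_{B^i}^2\le C\|f\|_{H^s}^2$. There are at most $(2/r_0)^d$ terms with $r_i=r_0$, and each is at most $C\|f\|_{L^\infty}^2\le C\|f\|_{H^s}^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
By \eqref{eq:W11}, $h_n$ is bounded in $L^1$ and $\nu h_n$ is bounded in $W^{1,1}$. For every $\delta>0$, Ehrling's inequality gives
\[
\lambda_n\|h_n\|_\cH^2\le\delta\lambda_n\|h_n\|_{H^{s+1}}^2+C_\delta\lambda_n\|h_n\|_{L^1}^2 .
\]
The first term is at most $\delta D_{\lambda_n}(\mu_n)$ and the second tends to zero. Hence $\lambda_n\|h_n\|_\cH^2\to0$.

The entropy bound makes the densities $\mu_n$ equi-integrable, so $\mu$ is a density and $\mu_n\to\mu$ weakly in $L^1$. Take any subsequence. By Rellich's theorem and since $\nu\ne0$ almost everywhere, it has a further subsequence along which $h_n\to u$ almost everywhere and $\nu h_n\to\nu u$ in $L^1$, for some finite measurable function $u$.

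For bounded continuous $\beta:\R\to\R$, Egorov's theorem and equi-integrability give $\beta(h_n)\mu_n\wto\beta(u)\mu$. Let $\bar E=\sup_nE_{\lambda_n}(\mu_n)$. Taking $\beta=\tau_L^2$ and letting $L\to\infty$ shows that $\int u^2\dd\mu\le\bar E$. The truncation errors satisfy
\[
\int|h_n-\tau_L(h_n)|\dd\mu_n\le\bar E/L,\qquad\int|u-\tau_L(u)|\dd\mu\le\bar E/L .
\]
Taking $\beta=\tau_L$ and $\beta=|\tau_L|$, we conclude that $h_n\mu_n\wto u\mu$ and $|h_n|\mu_n\wto|u|\mu$.

Now pass to the limit in \eqref{eq:EL} with a fixed smooth $f$. This gives $u\mu=\nu$. So $\mu>0$ almost everywhere, $u=\nu/\mu$, and $|u|\mu=m$. As the limit does not depend on the subsequence, the whole sequence converges.

For the last claim, let $\xi$ be a smooth vector field with compact support in $\Omega\setminus N$. By \eqref{eq:flux} and Cauchy-Schwarz,
\[
\Big|\int h_n\DIV(\nu\xi)\Big|\le\Big(\int|h_n||\nabla h_n|^2\dd\mu_n\Big)^{1/2}\Big(\int|\xi|^2|h_n|\dd\mu_n\Big)^{1/2}+o(1).
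\]
In the limit, $|\int u\DIV(\nu\xi)|\le\sqrt\Lambda\,\|\xi\|_{L^2(m)}$. By density this holds for compactly supported $C^1$ fields, so $\nu\xi$ can be any test field on $\Omega\setminus N$. The Riesz theorem shows that $u$ has a weak gradient there, with $\int m|\nabla u|^2\le\Lambda$. Finally, $m/\mu=\pm u$ on each nodal domain.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:V}]
(a) For small $\varepsilon>0$, let $\chi_\varepsilon$ equal $0$ on $\{m\le\varepsilon^2\}$, equal $1$ on $\{m\ge\varepsilon\}$, and equal $\log(m/\varepsilon^2)/\log(1/\varepsilon)$ in between. By Assumption~\ref{ass:nu}, the level sets of $\nu$ near zero have bounded area. The coarea formula gives
\[
|\chi_\varepsilon|_V^2=\frac1{\log^2(1/\varepsilon)}\int_{\{\varepsilon^2<m<\varepsilon\}}\frac{|\nabla\nu|^2}m
\le\frac C{\log^2(1/\varepsilon)}\int_{\varepsilon^2}^\varepsilon\frac{\mathrm dy}y=\frac C{\log(1/\varepsilon)} .
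\]
For bounded $f\in V$, it follows that $\chi_\varepsilon f\to f$ almost everywhere and in $|\cdot|_V$. Each $\chi_\varepsilon f$ is a bounded $H^1$ function with compact support in $\Omega\setminus N$, and mollification finishes the argument.

(b) Applying \eqref{eq:hardy} to $f^2$ gives $\int f^2\le C_1\int mf^2+C_1|f|_V^2$ for smooth $f$. By (a), this holds for bounded $f\in V$. Choose $\delta\le1/(2C_1)$ so small that each $U_j=\Omega_j\cap\{m>\delta\}$ is a nonempty connected $C^2$ domain. This is possible because $\{m\le\delta\}$ is a collar of $N$ for small $\delta$. Absorbing the integral over this collar, we get
\[
\int f^2\le C\sum_j\int_{U_j}f^2+C|f|_V^2 .
\]
By truncation and monotone convergence, this holds for every $f\in V$. Apply it to $f-\bar f$, where $\bar f$ equals on $\Omega_j$ the mean of $f$ over $U_j$. The usual Poincar\'e inequality on each $U_j$ gives the claim.
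\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $\lambda_n\to0$, and take the subsequence and the curve $\mu$ from Proposition~\ref{prop:compact}. This curve has the positivity and integrability required in Definition~\ref{def:sol}. For $\varphi\in C_c^\infty(\Omega\setminus N)$, equation \eqref{eq:varpro} and estimate \eqref{eq:flux} give
\[
\int\varphi\dd(\mu^n_t-\mu_0)=2\int_0^t\!\!\int h^n_r\,\nabla\varphi\cdot\nabla h^n_r\dd\mu^n_r\dd r
=-2\int_0^t\!\!\int h^n_r\DIV(\nu\nabla\varphi)\dd r+\varepsilon_n ,
\]
where, by Propositions~\ref{prop:apriori} and~\ref{prop:compact},
\[
|\varepsilon_n|\le C_\varphi\Big(\int_0^tR_n\dd r\Big)^{1/2}\Big(\int_0^tD_{\lambda_n}(\mu^n_r)\dd r\Big)^{1/2}\to0 .
\]
On the support of $\varphi$ the weight $m$ is bounded below, so $h^n\to\nu/\mu$ in $L^1((0,t)\times\supp\varphi)$. Hence the right side converges to
\[
-2\int_0^t\!\!\int\frac\nu{\mu_r}\DIV(\nu\nabla\varphi)\dd r=2\int_0^t\!\!\int m\,\nabla\frac m{\mu_r}\cdot\nabla\varphi\dd r .
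\]
So $\mu$ solves \eqref{eq:ufd}. Lemma~\ref{lem:stab} with $A=0$, together with weak continuity, shows that it is the only solution starting at $\mu_0$. The limit therefore does not depend on the subsequence, and the convergences of Proposition~\ref{prop:compact} hold as $\lambda\to0$. Convergence of the energies follows from $E_\lambda(\mu^\lambda_t)=\int\nu h^\lambda_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nodal}]
The conservation law is \eqref{eq:conserve}. Put $c_j=m_j/p_j$. Since $m/\mu_\infty=c_j$ on $\Omega_j$, the constant curve $\mu_\infty$ solves \eqref{eq:ufd}. The function $\mu_0-\mu_\infty$ lies in $L^2$ and has integral zero on every $\Omega_j$. By Lemma~\ref{lem:V}(b), Lemma~\ref{lem:stab} applies with $A=C\|\mu_0-\mu_\infty\|_{L^2}$. It gives
\[
\int_0^\infty\sum_jc_j\int_{\Omega_j}\frac{(\mu_t-\mu_\infty)^2}{\mu_t}\dd t\le\frac{A^2}4 .
\]
Expanding the square and using \eqref{eq:conserve}, we also have
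\begin{equation}\label{eq:excess}
E_0(\mu_t)-E_\infty=\sum_jc_j^2\int_{\Omega_j}\frac{(\mu_t-\mu_\infty)^2}{\mu_t}\ \ge\ \min_jc_j^2\,\|\mu_t-\mu_\infty\|_{L^1}^2 ,
\end{equation}
where the last step is Cauchy-Schwarz. Hence $\int_0^\infty(E_0(\mu_t)-E_\infty)\dd t\le C_1:=A^2\max_jc_j/4$.

The function $t\mapsto E_\lambda(\mu^\lambda_t)$ is nonincreasing. By \eqref{eq:gamma} and Theorem~\ref{thm:limit},
\[
E_0(\mu_t)\le\liminf_{\lambda\to0}E_\lambda(\mu^\lambda_t)\le\limsup_{\lambda\to0}E_\lambda(\mu^\lambda_t)
\le\lim_{\lambda\to0}\frac1t\int_0^tE_\lambda(\mu^\lambda_r)\dd r\le E_\infty+\frac{C_1}t .
\]
Together with \eqref{eq:excess}, this proves both estimates.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:source}]
Suppose that $\sup_{t\le T}\|h^\lambda_t\|_\cH$ stays bounded along a sequence $\lambda\to0$. We show that $T\le T_*$.

For each $t\le T$, a subsequence of $h^\lambda_t$ converges in $C^1$. By \eqref{eq:EL} and Theorem~\ref{thm:limit}, its limit $u_t$ satisfies $u_t\mu_t=\nu$. The functions $u_t$ are bounded in $C^1$, and $u_t\nu\ge0$. Since $\nu$ changes sign across $N$, we have $u_t=0$ on $N$. Put $a_t=\nabla u_t\cdot\nabla\nu/|\nabla\nu|$ on $N$. Then $1/\mu_t=u_t/\nu$ extends continuously to $N$, with value $a_t/|\nabla\nu|$.

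Choose $0\le\vartheta\in C_c^\infty(0,1)$ with $\int\vartheta=1$, and test \eqref{eq:weak} with $\varphi_\varepsilon=\varepsilon^{-1}\vartheta(\nu/\varepsilon)$. We have $m\nabla z_t=\nu\nabla u_t$ and $\int y\,\vartheta'(y)\dd y=-1$. By the coarea formula, as $\varepsilon\to0$,
\[
\int\varphi_\varepsilon\mu_0\to I_0:=\int_N\frac{\mu_0}{|\nabla\nu|},\qquad
\int\nu\nabla u_t\cdot\nabla\varphi_\varepsilon\to-\int_Na_t .
\]
The second expression is bounded uniformly in $t$ and $\varepsilon$. Therefore
\[
I(t):=\lim_{\varepsilon\to0}\int\varphi_\varepsilon\mu_t=I_0-2\int_0^t\!\!\int_Na_r\dd r .
\]
By Cauchy-Schwarz,
\[
\Big(\int\varphi_\varepsilon|\nabla\nu|\Big)^2\le\int\varphi_\varepsilon\mu_t\cdot\int\varphi_\varepsilon\frac{|\nabla\nu|^2}{\mu_t},
\]
which in the limit reads $|N|^2\le I(t)\int_Na_t$. Hence $\ddt I^2\le-4|N|^2$ almost everywhere. It follows that $0\le I(T)^2\le I_0^2-4|N|^2T$, that is, $T\le T_*$.
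\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $(\sigma_+,\sigma_-)\in\Mp\times\Mp$ minimize the coercive and weakly lower semicontinuous functional
\[
\frac1\lambda\|\K(\nu-\sigma_++\sigma_-)\|_\cH^2+\frac{\sigma_+(\Omega)^2}{p_+}+\frac{\sigma_-(\Omega)^2}{p_-}.
\]
The competitor $(\nu_+,\nu_-)$ bounds the minimum by $\|\nu_+\|^2/p_++\|\nu_-\|^2/p_-$. So any weak limit point as $\lambda\to0$ satisfies $\sigma_+-\sigma_-=\nu$, and hence $\sigma_\pm\ge\nu_\pm$. The same bound then forces equality. Thus $\sigma_\pm\wto\nu_\pm$, and $c_\pm=\sigma_\pm(\Omega)/p_\pm$ is positive for small $\lambda$.

Put $h=\lambda^{-1}\K(\nu-\sigma_++\sigma_-)$. The optimality conditions are
\[
-c_-\le h\le c_+\ \text{ on }\Omega,\qquad h=\pm c_\pm\ \text{ on }\supp\sigma_\pm .
\]
The probability measure $\hat\mu^\lambda=\sigma_+/c_++\sigma_-/c_-$ has the stated limit. It satisfies $h\hat\mu^\lambda=\sigma_+-\sigma_-$, so $h=h_\lambda[\hat\mu^\lambda]$ by \eqref{eq:EL}. As $\nabla h=0$ on its support, it is stationary.

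By uniform continuity, there is $\delta>0$ such that $h(\omega')^2\le h(\omega)^2$ whenever $\omega\in\supp\hat\mu^\lambda$ and $\operatorname{dist}(\omega,\omega')\le\delta$. If $W_\infty(\mu',\hat\mu^\lambda)<\delta$, then \eqref{eq:dual} gives
\[
E_\lambda(\mu')-E_\lambda(\hat\mu^\lambda)\ge-\int h^2\dd(\mu'-\hat\mu^\lambda)\ge0 .
\]
Finally, if $p_+\ne\|\nu_+\|/\|\nu\|$, the limit of $\hat\mu^\lambda$ is not $\bar\mu$. By \eqref{eq:gamma}, $\liminf_{\lambda\to0}E_\lambda(\hat\mu^\lambda)>\|\nu\|^2$, whereas $\min_\cP E_\lambda\le\|\nu\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:FR}]
Fix $t$. Choose $\lambda_n\to0$ attaining the upper limit, and pass to the subsequence of Proposition~\ref{prop:compact}. Since $(|h|+1)^2\ge h^2+1$, identity \eqref{eq:energy} and formula \eqref{eq:dual} give
\begin{align*}
\ddt F_{\lambda_n}(\mu^n)&\le-\alpha\int(|h^n|-1)^2\dd\mu^n
=-\alpha\Big(F_{\lambda_n}(\mu^n)-\lambda_n\|h^n\|_\cH^2-2\int|h^n|\dd\mu^n\Big)\\
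&\le-\alpha\big(F_{\lambda_n}(\mu^n)-2\|\nu\|\big)+2\alpha R_n .
\end{align*}
Using $F_{\lambda_n}(\mu_0)\le F_0(\mu_0)$, we deduce
\[
F_{\lambda_n}(\mu^n_t)-2\|\nu\|\le e^{-\alpha t}\big(F_0(\mu_0)-2\|\nu\|\big)+2\alpha\int_0^tR_n\dd r .
\]
The last term tends to zero, and \eqref{eq:F0} gives the first claim.

Now let $\lambda_n\to0$ and $t_n\to\infty$. Since $F_\lambda$ decreases along the flow, the first claim implies $\limsup_nF_{\lambda_n}(\mu^{\lambda_n}_{t_n})\le2\|\nu\|$. The masses are therefore bounded. By \eqref{eq:gamma}, every weak limit point $\mu$ satisfies $F_0(\mu)\le2\|\nu\|$, and \eqref{eq:F0} forces $\mu=m$.
\end{proof}

\section{Discussion}

At small ridge, variable projection fits the target from the start, since the squared error is at most $\lambda E_0(\mu_0)$. What training improves is the norm of the outer layer. Our results describe this improvement for generic signed teachers. Transport makes the outer weights constant on each nodal domain, with modulus $m_j/p_j$, but it cannot equalize these constants across domains. A small training error therefore does not indicate that the teacher's features have been found.

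Several questions are not settled here. The convergence in $\lambda$ comes from compactness, so we obtain neither a rate nor an explicit width. The $1/t$ bound in Theorem~\ref{thm:nodal} may not be optimal. Lemma~\ref{lem:minorant} uses compactly supported bumps and does not apply to analytic kernels. Finally, Proposition~\ref{prop:apriori} uses the boundedness of $g$, so the unsaturated growth rate $h^2-1$ requires another argument.

\appendix
\section{Other related works}

For mean-field networks, \citet{CB18} prove global optimality of the limit under homogeneity and support conditions, provided that the flow converges. \citet{CCCF26} obtain polynomial local rates for ReLU networks with positive teacher densities. \citet{JMM20} derive a porous medium limit for networks with fixed positive outer weights by shrinking the width of the features. In our limit the features are fixed.

The two-timescale regime is studied by \citet{MB23} for a univariate model. \citet{TS24} and \citet{WMC24} analyze it with Langevin noise, and the latter treat general signed measures. Noise lets neurons cross the zero set of the outer layer, so their global convergence results do not contradict Theorem~\ref{thm:nodal}. Reweighting of neurons as a route to global convergence appears in \citet{RJBV19} and \citet{Chi22}. The quantitative global guarantee of the latter takes transport to be slow relative to reweighting.

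Three further ingredients have classical counterparts. Besicovitch coverings with radii fixed by a balance condition are used in spectral estimates going back to \citet{Roz72}. That a nodal set of zero weighted capacity decouples a linear diffusion is known from \citet{AFKS81}. Lemma~\ref{lem:V}(b) is a weighted Poincar\'e inequality of the type proved by \citet{BS88}.

\end{document}
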